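# Randomised Max-Guarantee LTLf Synthesis and Sums of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-guarantee synthesis asks which of $k$ conflicting LTLf objectives an agent should promise in advance. We let the agent randomise against an environment that sees every move already played, and credit each objective with its own worst-case probability. We show that the resulting trade-offs are governed exactly by orthogonal projections. Among all specifications in which the probabilities $x_1/d,\dots,x_k/d$ can be guaranteed, the least optimal value for weights $w$ equals the least norm of $\sum_i w_iP_i$, where $P_i$ is a projection of rank $x_i$ on $\mathbb C^d$. This characterises the rational guarantee vectors that can be optimal, and the rational polytopes that can be sets of guarantees. It also shows that optimal values have gaps: with unit weights, a rational $t$ occurs as a value exactly when $tI$ is a sum of $k$ projections. Finally, for unit weights, fixed $k$ and fixed rational $0<t\le k$, we classify the problem of whether some strategy has value at least $t$. If $t(k-t)\le k$, it is 2EXPTIME-complete, and one roll of a die with a bounded number of faces suffices. Otherwise it is undecidable.

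## 1 Introduction

Reactive synthesis turns a description of a task into a strategy that fulfils it in every environment [Pnueli and Rosner, 1989]. Tasks that finish are commonly written in Linear Temporal Logic on finite traces (LTLf), for which synthesis reduces to a reachability game [De Giacomo and Vardi, 2013; 2015].

When several objectives conflict, the agent has to compromise. Earlier work optimises soft requirements [Dimitrova et al., 2020], counts the targets visited in a game [Bose et al., 2025], or computes all realisable sets of objectives [Weinhuber et al., 2026]. Our starting point is the distinction drawn by Cao, Schewe, Tang and Zhu [2026]. *Max-guarantee* synthesis counts the objectives promised before execution, while *max-observation* synthesis counts those found satisfied afterwards. Their strategies are deterministic. This loses nothing for max-observation, but it does limit what can be promised.

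Consider a robot that should visit three rooms. The environment names a room, and the robot can then visit either that room alone or both of the others. A deterministic robot can promise only one room. A robot that tosses a coin can promise each room with probability $1/2$, for a total of $3/2$.

In this paper, we ask which laws such promises obey. The number $3/2$ is no accident of the example: with three objectives of unit weight, *no* specification has any other optimal value strictly between $1$ and $2$. The same number appears in geometry, where the projections onto three equally spaced lines in the plane add up to $\frac32 I$.

Our main result, the *projection theorem*, shows that this correspondence is exact for every number of objectives and all weights. Suppose that a rational vector $p$ of probabilities can be guaranteed. Then the value that must also be available for weights $w$ is precisely the least norm of $\sum_i w_iP_i$ over projections of normalised ranks $p_i$. One finite game attains this bound for all $w$ at once.

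The theorem determines which rational vectors can be optimal, which rational polytopes describe trade-offs, and which rational values occur for unit weights. It also supplies both halves of a complexity dichotomy. Whether a total guarantee of $t$ out of $k$ is possible is decidable exactly when $t(k-t)\le k$.

The closest earlier work concerns stochastic games with several reachability objectives. Chen et al. [2013] give the set-valued iteration that we use, and prove undecidability for deterministic strategies in the presence of chance moves. Ashok et al. [2020] approximate the vectors achievable by randomised strategies, and list exact decidability as open. Chance moves can produce any rational value. The structure found here arises because the arenas of LTLf synthesis have none.

Sums of projections are a special case of Horn's eigenvalue problem [Klyachko, 1998; Knutson and Tao, 1999]. Kruglyak et al. [2002] determined the scalar sums, and Bownik et al. [2015] the possible ranks. We borrow several ideas from this area:

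- generic subrepresentations and dimension counts [Kac, 1980; Schofield, 1992];
- transversality of Schubert cells [Belkale, 2006];
- minimisation of a frame potential [Casazza and Fickus, 2009];
- reducibility on the boundary of Horn's cone [Knutson, 2000].

Our contribution is the equivalence with games and its consequences for synthesis.

## 2 Preliminaries

Vectors are compared coordinatewise, and $0\in\mathbb N$. A set $A\subseteq\mathbb R^k_+$ is *down-closed* if $0\le p'\le p\in A$ implies $p'\in A$. A non-empty compact convex down-closed set is determined by the maxima of $w\cdot p$ over it, for $w\in\mathbb R^k_+$. Projections are always orthogonal, and $\|H\|$ is the operator norm. A matrix is *scalar* if it is a multiple of $I$.

### 2.1 LTLf Synthesis

We use the standard syntax and semantics of LTLf, with strong next $\mathsf X^!$ and until $\mathsf U$. A *specification* is a list $\varphi_1,\dots,\varphi_k$ of formulas over inputs $\mathcal X$ and outputs $\mathcal Y$. In each round the agent chooses $Y\subseteq\mathcal Y$, and then the environment chooses $X\subseteq\mathcal X$. A play *satisfies* $\varphi_i$ if one of its non-empty prefixes does.

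Every formula has a DFA of doubly exponential size. Deciding whether the agent can force a single formula is 2EXPTIME-complete [De Giacomo and Vardi, 2015].

### 2.2 Games

A *game* is a finite directed graph in which every vertex has a successor and belongs to the agent or to the environment. Each vertex has a label $S(v)\subseteq\{1,\dots,k\}$, and labels never shrink along edges. A play satisfies objective $i$ if it visits a vertex whose label contains $i$. A *sink* is a vertex whose only successor is itself.

An agent strategy $\sigma$ maps each history ending in an agent vertex to a probability distribution on its successors. An environment strategy $\tau$ maps each remaining history to a successor. Thus the environment sees past moves, but not future random choices. Strategies for specifications are defined in the same way.

A specification gives a game of doubly exponential size. Make the accepting states of its DFAs absorbing, take their product, and split each round into an agent move and an environment move.

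Conversely, a game with initial vertex $v_0$ gives a specification. Use one output and one input per vertex, and let $at(v)$ say that only the output of $v$ is true. For an edge $(v,u)$ leaving an agent vertex, let $sel(v,u)$ be true. For an environment vertex $v$, let the $sel(v,u)$ be satisfiable conditions that partition the input valuations. Put

$$\varphi_i=at(v_0)\wedge\Big[\Big(\bigvee_{(v,u)}at(v)\wedge sel(v,u)\wedge\mathsf X^!at(u)\Big)\ \mathsf U\bigvee_{v:\,i\in S(v)}at(v)\Big].$$

This formula says that the trace begins with a legal path to a vertex labelled with $i$. An illegal output prevents all further progress, so it never helps the agent. We may therefore prove our results on games.

## 3 Randomised Optimal Synthesis

**Definition 1 (Guarantees).** The *guarantee vector* $g(\sigma)$ of a strategy is given by

$$g_i(\sigma)=\inf_\tau\ \Pr\nolimits^{\sigma,\tau}[\text{objective } i\text{ is satisfied}].$$

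The strategy *guarantees* $p\in\mathbb R^k_+$ if $p\le g(\sigma)$. The *guarantee set* is the closure of the set of vectors that some strategy guarantees.

**Definition 2 (Value).** For weights $w\in\mathbb R^k_+$, the *value* is $\mathrm{Val}(w)=\sup_\sigma w\cdot g(\sigma)$. A strategy that attains it is *optimal*.

For deterministic $\sigma$, the number $w\cdot g(\sigma)$ is the guarantee value of Cao et al. [2026].

**Definition 3 (Type).** A *type* is a vector $\alpha=(d;x)\in\mathbb N\times\mathbb N^k$ with $x_i\le d$ for all $i$. For $d\ge1$, let

$$\nu_\alpha(w)=\min\Big\{\Big\|\sum_i w_iP_i\Big\|\ :\ P_i\text{ is a projection of rank }x_i\text{ on }\mathbb C^d\Big\}.$$

The average eigenvalue of $\sum_i w_iP_i$ is $w\cdot x/d$. Hence $\nu_\alpha(w)\ge w\cdot x/d$, with equality exactly when the sum can be made scalar.

**Theorem 1 (Projection theorem).** *Let $\alpha=(d;x)$ be a type with $d\ge1$.*

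*(a) Every specification whose guarantee set contains $x/d$ has $\mathrm{Val}(w)\ge\nu_\alpha(w)$ for all $w\in\mathbb R^k_+$.*

*(b) There is a specification in which a strategy guarantees $x/d$ and $\mathrm{Val}(w)=\nu_\alpha(w)$ for all $w\in\mathbb R^k_+$.*

**Corollary 2.** *(a) Let all weights be positive. Then $x/d$ is the guarantee vector of an optimal strategy for some specification iff $\sum_i w_iP_i$ is scalar for some projections $P_i$ of ranks $x_i$ on $\mathbb C^d$.*

*(b) A non-empty down-closed rational polytope $A\subseteq[0,1]^k$ is the guarantee set of some specification iff $\nu_{(d;x)}(w)\le\max_{p\in A}w\cdot p$ for all its vertices $x/d$ and all $w\in\mathbb R^k_+$.*

Let $T_k$ be the set of numbers $t$ such that $tI$ is a sum of $k$ projections on some $\mathbb C^d$ with $d\ge1$. We use its description by Kruglyak et al. [2002]. For $k\le2$ it is $\{0,\dots,k\}$, and $T_3=\{0,1,\frac32,2,3\}$. For $k\ge4$,

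$$T_k=\Lambda_k\ \cup\ \big(\mathbb Q\cap[\rho_k,k-\rho_k]\big)\ \cup\ (k-\Lambda_k).\tag{1}$$

Here $\rho_k$ is the smaller root of $t(k-t)=k$. The set $\Lambda_k$ consists of the orbits of $0$ and $1$ under $s\mapsto1+1/(k-1-s)$, both of which increase strictly to $\rho_k$. For instance, $T_4=\{2\}\cup\{2\pm2/n:n\ge1\}$.

**Theorem 3 (Possible values).** *With $k$ objectives of unit weight, every value lies in the closure of $T_k$. A rational number is the value of some specification iff it lies in $T_k$.*

**Theorem 4 (Threshold dichotomy).** *Fix $k$ and a rational $0<t\le k$. Consider the problem of deciding whether some strategy has $\sum_i g_i(\sigma)\ge t$.*

*(a) If $t(k-t)\le k$, the problem is in polynomial time for games and 2EXPTIME-complete for specifications. Whenever such a strategy exists, there is one whose only randomness is a single secret roll of a fair die with at most $D(k,t)$ faces.*

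*(b) If $t(k-t)>k$, the problem is undecidable for games and for specifications.*

Section 5 proves the first three results, and Section 6 proves Theorem 4.

**Example 1 (Robot example).** When room $i$ is named, the robot cannot visit both $i$ and another room $j$. So its guarantee set is $\{p\ge0:p_i+p_j\le1\text{ for }i\ne j\}$, and

$$\mathrm{Val}(w)=\max\{w_1,\ w_2,\ w_3,\ (w_1+w_2+w_3)/2\}.$$

For unit weights, the value $3/2$ lies strictly between the deterministic max-guarantee value $1$ and the max-observation value $2$.

Now take any specification with four objectives in which $(0.41,0.41,0.41,0.41)$ can be guaranteed. Its unit-weight value exceeds $8/5$, so by Theorem 3 it is at least $5/3$.

## 4 Token Strategies

In this section, we describe guarantees by integer data and then represent these data by subspaces. We write $A_v$ and $\mathrm{Val}_v$ for the guarantee set and the value from a vertex $v$.

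### 4.1 Fixed Point Computation

**Step 1: Polytope Construction.** Let $A_v^0=\{p\in[0,1]^k:p_i=0\text{ for }i\notin S(v)\}$. With $u$ ranging over the successors of $v$, put

$$A_v^{j+1}=\mathrm{conv}\bigcup_uA_u^j\quad\text{(agent)},\qquad A_v^{j+1}=\bigcap_uA_u^j\quad\text{(environment)}.\tag{2}$$

These are down-closed rational polytopes that grow with $j$. Let $B_v=\bigcup_jA_v^j$.

**Step 2: Type Construction.** Let $Z_v^0$ be the set of types with $x_i=0$ for $i\notin S(v)$. Using sums of sets, put

$$Z_v^{j+1}=\sum_uZ_u^j\quad\text{(agent)},\qquad Z_v^{j+1}=\bigcap_uZ_u^j\quad\text{(environment)}.\tag{3}$$

These sets grow with $j$ and contain the zero type. They are closed under addition and under lowering any $x_i$. Let $Z_v=\bigcup_jZ_v^j$.

**Step 3: Strategy Extraction.** Given a non-zero type $(d;x)\in Z_v^j$, the agent places $d$ tokens on $v$ and secretly picks one uniformly. At an environment vertex, all tokens follow the environment's move. At an agent vertex, she decomposes the current type according to (3), distributes the tokens accordingly, and follows the chosen token.

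Given the history, the chosen token is uniform among those still present. By induction on $j$, this *token strategy* guarantees $x/d$.

**Lemma 5.** *The set $A_v$ is the closure of $B_v$, and $(1-\varepsilon)A_v\subseteq B_v$ for $0<\varepsilon<1$. Both families $(A_v)$ and $(B_v)$ are fixed points of (2). The rational points of $B_v$ are exactly the vectors $x/d$ with $(d;x)\in Z_v$ and $d\ge1$.*

*Proof.* Let $g^j(\sigma)$ be the vector of worst-case probabilities of satisfying the objectives within $j$ moves. At an agent vertex, $g^{j+1}$ is the $\sigma$-weighted average of the vectors $g^j$ of the continuation strategies. At an environment vertex, it is their coordinatewise minimum. The same identities hold for $g$. Continuations can be chosen independently, so by induction $A_v^j$ is the set of vectors below some $g^j(\sigma)$.

Fix $\sigma$ and $i$, and let $\gamma=\lim_jg_i^j(\sigma)\le g_i(\sigma)$. Environment strategies form a compact product space. Those under which $i$ is satisfied within $j$ moves with probability at most $\gamma$ form non-empty closed sets that decrease with $j$. A common element shows $g_i(\sigma)\le\gamma$. Hence $A_v$ is the closure of $B_v$, and down-closure gives $(1-\varepsilon)A_v\subseteq B_v$.

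The operations in (2) commute with increasing unions, so $(B_v)$ is a fixed point. The equations pass to closures, by compactness for convex hulls and by the scaling property for intersections.

The last claim follows by induction on $j$. A rational point in the convex hull of rational polytopes is a rational convex combination of their rational points, and we clear denominators. For intersections, we take a common multiple. ∎

### 4.2 From Tokens to Subspaces

A *system* of type $(d;x)$ is a tuple of subspaces $U_i\subseteq\mathbb C^d$ with $\dim U_i=x_i$. Within such a system, a subspace $N$ has type

$$\big(\dim N;\ \dim(N\cap U_1),\dots,\dim(N\cap U_k)\big).$$

The system is *good for* a set $Z$ of types if every subspace has its type in $Z$.

We use two standard facts. First, the systems of a given type form an irreducible variety, namely a product of Grassmannians. Second, for every type $(e;y)$, the condition

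$$\text{some }N\text{ has }\dim N=e\text{ and }\dim(N\cap U_i)\ge y_i\text{ for all }i\tag{4}$$

is Zariski closed. Indeed, it is the image of a closed condition under projection along a Grassmannian.

**Lemma 6.** *Every type in $Z_v$ is the type of a system that is good for $Z_v$.*

*Proof.* We prove this for $Z_v^j$ by induction on $j$. For $j=0$, every system of the given type is good.

**Agent vertices.** It suffices to show that if $(U_i')$ in $V'$ is good for $Z'$, and $(U_i'')$ in $V''$ is good for $Z''$, then their direct sum $(U_i)$ is good for $Z'+Z''$. Given $N\subseteq V'\oplus V''$, let $N'=N\cap V'$, and let $N''$ be the image of $N$ in $V''$. Then $\dim N=\dim N'+\dim N''$. The map to $V''$ sends $N\cap U_i$ into $N''\cap U_i''$, with kernel $N'\cap U_i'$. Hence

$$\dim(N\cap U_i)\le\dim(N'\cap U_i')+\dim(N''\cap U_i''),$$

and closure under lowering finishes this case.

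**Environment vertices.** For each successor $u$, a system is good for $Z_u^j$ iff it fails (4) for each of the finitely many types $(e;y)\notin Z_u^j$ with $e\le d$. The good systems thus form a Zariski open set, which is non-empty by induction. Finitely many non-empty open subsets of an irreducible variety have a common point. ∎

## 5 The Projection Theorem

### 5.1 Lower Bound

The following lemma finds a subspace of large weight that no system can avoid.

**Lemma 7.** *Let $\alpha=(d;x)$ be a type with $d\ge1$, and let all $w_i$ be positive. There are projections $P_i$ of ranks $x_i$, with $H=\sum_i w_iP_i$, and a type $(e;y)$ with $e\ge1$ and $\|H\|=w\cdot y/e$, such that:*

*(a) for every $m\ge1$, every system of type $m\alpha$ satisfies (4) for the type $(me;my)$;*

*(b) either $H$ is scalar, or $x/d=\lambda a+(1-\lambda)b$ for some $0<\lambda<1$ and $a,b\in[0,1]^k$ with $w\cdot a>w\cdot b$ and $\sum_ia_i(1-b_i)\le1$.*

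*Proof.* Choose projections of the given ranks that minimise $\operatorname{tr}H^2$. Conjugating $P_i$ by $\exp(sK)$, with $K$ skew-Hermitian, changes $\operatorname{tr}H^2$ at rate $2w_i\operatorname{tr}(K[P_i,H])$. So every $P_i$ commutes with $H$.

Let $V_1$ be the top eigenspace of $H$, and let $V_2=V_1^\perp$. Both are invariant under all $P_i$. Let $U_i$ be the range of $P_i$, and let $(e;y)$ be the type of $V_1$. Taking the trace of $H$ on $V_1$ gives $\|H\|=w\cdot y/e$. If $H$ is scalar, both claims are immediate, so assume $V_2\ne0$.

Let $L_i$ be the space of maps $X:V_1\to V_2$ with $X=(I-P_i)XP_i$, extended by zero on $V_2$. We claim that

$$\bigoplus_iL_i\to\mathrm{Hom}(V_1,V_2),\qquad(X_i)_i\mapsto\sum_iw_iX_i\tag{5}$$

is injective. Suppose that a non-zero tuple lies in its kernel. Conjugating $P_i$ by $\exp(s(X_i-X_i^*))$ gives

$$P_i+s(X_i+X_i^*)+s^2(X_iX_i^*-X_i^*X_i)+O(s^3).$$

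The linear terms cancel in $H$. So $\operatorname{tr}H^2$ changes by

$$2s^2\sum_iw_i\operatorname{tr}\big(H(X_iX_i^*-X_i^*X_i)\big)+O(s^3).$$

The positive semidefinite matrices $X_iX_i^*$ and $X_i^*X_i$ have equal trace, and are supported on $V_2$ and $V_1$, respectively. Since $V_1$ is the top eigenspace, the coefficient of $s^2$ is negative. This contradicts minimality.

**(b)** Put $\lambda=e/d$, $a=y/e$ and $b=(x-y)/(d-e)$. Then $w\cdot b$ is the average eigenvalue of $H$ on $V_2$, which is less than $w\cdot a$. As $\dim L_i=e(d-e)a_i(1-b_i)$, injectivity of (5) gives $\sum_ia_i(1-b_i)\le1$.

**(a)** The adjoint of (5), namely $T\mapsto(w_i(I-P_i)TP_i)_i$, is surjective. Let $\Omega_i$ be the manifold of $e$-dimensional subspaces that meet $U_i$ in dimension exactly $y_i$. Its tangent space at $V_1$ is

$$\{T\in\mathrm{Hom}(V_1,V_2):(I-P_i)TP_i=0\}.$$

Surjectivity therefore says that the $\Omega_i$ meet transversally at $V_1$. They still meet after each is moved by an invertible matrix close to $I$. So (4) holds on a Euclidean neighbourhood of the system $(U_i)$. Being Zariski closed, it holds for every system of type $\alpha$.

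For general $m$, repeat this argument with $m$-fold direct sums. The adjoint map then acts on $m\times m$ block matrices block by block, and remains surjective. ∎

*Proof of Theorem 1(a).* Both sides are continuous in $w$, so we may assume that all weights are positive. Take $H$ and $(e;y)$ from Lemma 7. Let $x/d\in A_v$, and let $0<\varepsilon<1$ be rational. By Lemma 5, $(md;(1-\varepsilon)mx)\in Z_v$ for some $m\ge1$. Lemma 6 gives a system $(U_i)$ of this type that is good for $Z_v$.

Enlarge each $U_i$ to dimension $mx_i$ and apply Lemma 7(a). We obtain a subspace $N$ of dimension $me$ that meets the original $U_i$ in dimension at least $my_i-\varepsilon mx_i$. The type of $N$ lies in $Z_v$, so

$$\mathrm{Val}_v(w)\ge(w\cdot y-\varepsilon\,w\cdot x)/e.$$

Letting $\varepsilon\to0$ gives $\mathrm{Val}_v(w)\ge\|H\|\ge\nu_\alpha(w)$. ∎

### 5.2 The Splitting Game

To match this bound, we let the environment decide how the tokens are divided. The *splitting game* $\mathcal G_\alpha$ of a non-zero type $\alpha=(d;x)$ is defined by recursion on $d$.

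- If $d=1$, it is a sink labelled $\{i:x_i=1\}$.
- If $d\ge2$, the environment chooses non-zero types $\beta,\gamma$ with $\beta+\gamma=\alpha$. The agent then chooses between $\mathcal G_\beta$ and $\mathcal G_\gamma$. The new vertices have empty labels.

We write $\alpha$ also for the initial vertex. By induction $\alpha\in Z_\alpha$, so a token strategy guarantees $x/d$.

*Proof of Theorem 1(b).* By part (a), it remains to show $\mathrm{Val}_\alpha\le\nu_\alpha$. We use induction on $d$. For $d=1$, both sides equal $w\cdot x$.

Let $d\ge2$. Suppose that $F=\mathrm{Val}_\alpha-\nu_\alpha$ has a positive maximum on the simplex $\{w\ge0:\sum_iw_i=1\}$. Among the maximisers, choose $w$ of largest Euclidean length. Let $J=\{i:w_i>0\}$, and let $H=\sum_iw_iP_i$ attain $\nu_\alpha(w)$.

**Reducible case.** Suppose that the $P_i$ with $i\in J$ have a common invariant subspace other than $0$ and $\mathbb C^d$. They are then block diagonal with two blocks. Replace the other $P_i$ by block diagonal projections of the same ranks, which leaves $H$ unchanged. The blocks have types $\beta+\gamma=\alpha$, and the environment may choose this split. By induction,

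$$\mathrm{Val}_\alpha(w)\le\max\{\mathrm{Val}_\beta(w),\mathrm{Val}_\gamma(w)\}\le\max\{\nu_\beta(w),\nu_\gamma(w)\}\le\|H\|.$$

This contradicts $F(w)>0$.

**Irreducible case.** Otherwise $|J|\ge2$, and every Hermitian matrix that commutes with all $P_i$, $i\in J$, is scalar. Choose $\delta\ne0$ supported on $J$ with $\sum_i\delta_i=0$. For unitary $W_i$, consider the equation

$$\sum_{i\in J}(w_i+s\delta_i)W_iP_iW_i^*=H+s\,\frac{\delta\cdot x}{d}\,I.$$

Its two sides always have equal trace, and it holds for $s=0$ and $W_i=I$. At that point, the derivative of the left side in the $W_i$ is $(K_i)_i\mapsto\sum_iw_i[K_i,P_i]$, with $K_i$ skew-Hermitian. A Hermitian matrix orthogonal to its image commutes with all $P_i$, $i\in J$. So the image consists of all traceless Hermitian matrices.

By the implicit function theorem, the equation is solvable for all sufficiently small $|s|$. Hence

$$\nu_\alpha(w\pm s\delta)\le\nu_\alpha(w)\pm s\,\delta\cdot x/d.$$

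Since $\mathrm{Val}_\alpha$ is convex, $F(w+s\delta)+F(w-s\delta)\ge2F(w)$. For small $s>0$, both points lie in the simplex, so both are maximisers. One of them is longer than $w$, a contradiction. ∎

### 5.3 Consequences

*Proof of Corollary 2.* (a) If $x/d$ is the guarantee vector of an optimal strategy, Theorem 1(a) gives $\nu_\alpha(w)\le w\cdot x/d$. So the sum can be made scalar. Conversely, a scalar sum gives $\mathrm{Val}_\alpha(w)=w\cdot x/d$. The token strategy in $\mathcal G_\alpha$ is then optimal. Its guarantee vector is exactly $x/d$, because the weights are positive.

(b) Necessity is Theorem 1(a). For sufficiency, let the agent choose among splitting games, one for each vertex of $A$. The resulting guarantee set contains $A$. By Theorem 1(b), its maximum in each non-negative direction is at most that of $A$, so it equals $A$. ∎

*Proof of Theorem 3.* The polytope $A_v^j$ is itself a guarantee set: unfold the game to depth $j$ and turn the leaves into sinks. The maximum $t_j$ of $\sum_ip_i$ over it is attained at a rational vertex $x/d$. Theorem 1(a) gives projections with $\|\sum_iP_i\|\le t_j$ and average eigenvalue $t_j$. So $t_j\in T_k$, and the value $\lim_jt_j$ lies in the closure of $T_k$. By the description of $T_k$, this closure has no further rational points.

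Conversely, if projections of ranks $x_i$ on $\mathbb C^d$ add up to $tI$, then $\mathcal G_{(d;x)}$ has value $t$. ∎

## 6 Threshold Synthesis

### 6.1 The Decidable Case

Let $t(k-t)\le k$, and let $D=D(k,t)$ be the constant from Lemma 8 or Lemma 9 below. Call a type $(d;x)$ a *witness* if $1\le d\le D$ and $\sum_ix_i\ge td$.

**Step 1: Game Construction.** Build the game of the specification as in Section 2.2.

**Step 2: Game Solving.** Iterate (3) until it stabilises, keeping only types with $d\le D$. A sum of this size has only summands of this size, so none of these types is lost.

**Step 3: Strategy Extraction.** If a witness is found at the initial vertex, return its token strategy. Otherwise reject.

The next two lemmas show that rejection is correct.

**Lemma 8.** *If $t(k-t)<k$, there is a constant $D$ such that, in every game, $Z_v$ contains a witness whenever the unit-weight value at $v$ is at least $t$.*

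*Proof.* Let $t'$ be the least element of the closure of $T_k$ with $t'\ge t$. By the description of $T_k$, we have $t'\in T_k$ and $t'(k-t')<k$. Choose projections $Q_i$ on some $\mathbb C^D$ with $\sum_iQ_i=t'I$. After taking a direct sum over all cyclic shifts of the indices, we may assume that each has rank $t'D/k$.

By Theorem 3, the value at $v$ is at least $t'$. By Lemma 5, there is a non-zero $(d;x)\in Z_v$ for which $s=\sum_ix_i/d$ satisfies $t'(k-s)<k$. Take a system $(U_i)$ of this type that is good for $Z_v$.

Consider linear maps $f:\mathbb C^D\to\mathbb C^d$ that send the range of each $Q_i$ into $U_i$. The number of linear conditions is

$$\sum_i\frac{t'D}{k}(d-x_i)=Dd\,\frac{t'(k-s)}{k}<Dd,$$

so there is such a map $f\ne0$. Let $N$ be its image, and let $R$ be the projection onto $(\ker f)^\perp$. Then

$$\dim(N\cap U_i)\ge\operatorname{rank}(fQ_i)=\operatorname{rank}(RQ_i)\ge\operatorname{tr}(RQ_i).$$

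The right sides add up to $t'\dim N$. So the type of $N$ is a witness in $Z_v$. ∎

The equation $t(k-t)=k$ has a rational root only if $(k-2)^2-4$ is a square. This leaves the single pair $(k,t)=(4,2)$.

**Lemma 9.** *Let $k=4$, $t=2$ and $D=2$. If a strategy $\sigma$ from $v$ has $\sum_ig_i(\sigma)\ge2$, then $Z_v$ contains a witness.*

*Proof.* For $d=1$, iteration (3) is the usual attractor computation. So we are done if the agent can force two objectives together. Otherwise the environment can prevent any given pair, and $g_i(\sigma)+g_j(\sigma)\le1$ for all $i\ne j$. Hence $g(\sigma)$ equals $c=(\frac12,\frac12,\frac12,\frac12)$.

**The only new limit point is $c$.** Let $u$ be any vertex. Take a non-zero $(d;x)\in Z_u$ and a good system of this type. The maps of $\mathbb C^d$ that preserve every $U_i$ form a space of dimension at least

$$d^2-\sum_ix_i(d-x_i)=d^2\,|x/d-c|^2,$$

where $|\cdot|$ is Euclidean length. If this exceeds $1$, one such map is not scalar. Subtracting an eigenvalue gives a non-zero singular one, $f$. The types of $\ker f$ and $\operatorname{im}f$ lie in $Z_u$, and their sum is $(d;x')$ with $x'\ge x$.

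By induction on $d$, every rational point of $B_u$ therefore lies below a convex combination of points of

$$R_u=\{x/d:(d;x)\in Z_u,\ d\ge1,\ |x/d-c|\le1/d\}.$$

The set $R_u\cup\{c\}$ is compact. So every $p\in A_u$ satisfies $p\le\kappa c+(1-\kappa)b$ for some $b\in B_u$ and $\kappa\in[0,1]$. This yields:

> $(*)$ If $c\notin B_u$ and $c$ lies below a convex combination of points of $A_u$ with positive coefficients, then all these points equal $c$.

Indeed, if one of the points had $\kappa<1$, cancelling the multiple of $c$ would put $c$ below a point of $B_u$. So all the points are at most $c$, and hence equal to $c$.

**We have $c\in B_v$.** Suppose not. By (2), the environment can keep the play among vertices $u$ with $c\notin B_u$. Along every resulting history of positive probability, the continuation of $\sigma$ has guarantee vector $c$. This follows inductively from $(*)$, since an environment move cannot lower the vector and an agent move averages it. No coordinate of $c$ is $1$, so no objective is ever satisfied. This contradicts $g(\sigma)=c$.

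**Two tokens suffice.** Take a system of type $(2m;m,m,m,m)$, with $m\ge1$, that is good for $Z_v$. The conditions

$$y_1\in U_1,\quad y_2\in U_2,\quad y_1+y_2\in U_3,\quad\lambda_1y_1+\lambda_2y_2\in U_4$$

form a square linear system in $(y_1,y_2)$. Its determinant is zero or homogeneous of degree $m$ in $(\lambda_1,\lambda_2)$. So it has a non-zero solution for some $(\lambda_1,\lambda_2)\ne0$.

Let $N$ be the span of $y_1$ and $y_2$. If $\dim N=2$, then $N$ meets all four subspaces non-trivially. If $\dim N=1$, then $N$ lies in at least two of $U_1,U_2,U_3$. In both cases its type is a witness. ∎

*Proof of Theorem 4(a).* Correctness and the bound on the die follow from Lemmas 8 and 9. The number of types with $d\le D$ is constant, so Step 2 takes polynomial time. This gives 2EXPTIME for specifications. For hardness, take $k$ copies of one formula. The value is $k$ if the formula is realisable, and $0$ otherwise. ∎

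### 6.2 The Undecidable Case

Let $t(k-t)>k$, so that $k\ge5$ and $0<t<k$. Put $p^*=(t/k,\dots,t/k)$ and $\Pi=\{p:\sum_ip_i=t\}$. The projection theorem provides a game for every rational point of $\Pi$ near $p^*$.

**Lemma 10.** *There is an $\eta>0$ such that, for every rational $z\in\Pi$ with $\max_i|z_i-p_i^*|\le\eta$, some splitting game $\mathcal G_\alpha$ has unit-weight value $t$ and satisfies $A_\alpha\cap\Pi=B_\alpha\cap\Pi=\{z\}$.*

*Proof.* We have $\sum_ip_i^*(1-p_i^*)=t(k-t)/k>1$. Choose $\eta<1$ so small that every such $z$ lies in $(0,1)^k$ and has $\sum_iz_i(1-z_i)>1+2k\eta$. Write $z=x/d$ and $\alpha=(d;x)$, and let $|w_i-1|\le\eta$ for all $i$.

Suppose that the matrix $H$ of Lemma 7 is not scalar. Take $\lambda,a,b$ from part (b) of that lemma, and put $\Delta=a-b$ and $\theta_i=\lambda z_i+(1-\lambda)(1-z_i)$. Then

$$a_i(1-b_i)=z_i(1-z_i)+\theta_i\Delta_i+\lambda(1-\lambda)\Delta_i^2.$$

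The number $\theta=\lambda t/k+(1-\lambda)(1-t/k)\in[0,1]$ satisfies $|\theta_i-\theta w_i|\le2\eta$. Since $w\cdot\Delta>0$ and $|\Delta_i|\le1$, we get $\sum_i\theta_i\Delta_i\ge-2k\eta$. Thus $\sum_ia_i(1-b_i)>1$, a contradiction.

So $H$ is scalar, and Theorem 1(b) gives $\mathrm{Val}_\alpha(w)=w\cdot z$ for all these $w$. Any $p\in A_\alpha\cap\Pi$ therefore has $\delta\cdot p\le\delta\cdot z$ for all small $\delta\in\mathbb R^k$, which forces $p=z$. Finally, $z\in B_\alpha$ because $\alpha\in Z_\alpha$. ∎

We now connect these games by new vertices with empty labels. We write $u\vee u'$ for an agent vertex, and $u\wedge u'$ for an environment vertex, with successors $u$ and $u'$.

**Step 1: Cone Construction.** Let $v$ be a new vertex or the initial vertex of a game from Lemma 10. Induction on (2) shows that $\sum_ip_i\le t$ on $A_v$. Let $K_v$ be the cone generated by $A_v\cap\Pi$, which is $\{0\}$ if that set is empty. By Lemma 5,

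$$K_{u\vee u'}=K_u+K_{u'},\qquad K_{u\wedge u'}=K_u\cap K_{u'}.\tag{6}$$

The cones generated by $B_v\cap\Pi$ satisfy the same equations. Everything up to and including Lemma 12 holds for either choice of cones.

Choose four linearly independent rational points as in Lemma 10, with average $p^*$. Use them as a basis to identify their span with $\mathbb R^4$. Every rational polyhedral cone $C\subseteq\mathbb R^4_+$ is then the cone of a vertex $\langle C\rangle$, at which the agent chooses among the games for its generators. For $C=\{0\}$, use a sink with empty label.

**Step 2: Linear Maps.** Let $E$ be the $4\times3$ matrix with columns $(3,1,1,1)$, $(1,2,1,1)$ and $(1,2,2,2)$. It has rank $3$.

**Lemma 11.** *For every invertible rational $3\times3$ matrix $M$ there is a finite gadget which, when attached to a vertex $v$, has an entry vertex $[M]v$ with*

$$K_{[M]v}=\{E\xi:\xi\in\mathbb R^3_+,\ EM\xi\in K_v\cap\mathbb R^4_+\}.$$

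*Proof.* Put $E_0=E$ and $E_6=\varepsilon EM$, with a rational $\varepsilon>0$ so small that $E_6<E_0$ in every entry. Choose a rational matrix $E_3$ strictly between them. Pass from $E_0$ to $E_3$, and then to $E_6$, by replacing one column at a time. This gives matrices $E_0,\dots,E_6$. Let $r_s$ be the positive vector by which a column decreases from $E_{s-1}$ to $E_s$.

We choose $E_3$ so that, for each $s$, the vector $r_s$ and the columns of $E_s$ are linearly independent. This is possible because $E_0$ and $E_6$ have rank $3$, so each of the six determinants is a non-zero polynomial in the entries of $E_3$.

With $W_s=E_s\mathbb R^3_+\cap\mathbb R^4_+$, define

$$u_6=\langle W_6\rangle\wedge v,\qquad u_{s-1}=\langle W_{s-1}\rangle\wedge\big(\langle\mathbb R_+r_s\rangle\vee u_s\big),\qquad[M]v=u_0.$$

Let $C=\{\xi\ge0:E_6\xi\in K_v\cap\mathbb R^4_+\}$. We show $K_{u_s}=E_sC$ by downward induction, the case $s=6$ being immediate. If step $s$ changes column $j$, then

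$$E_{s-1}\xi=\xi_jr_s+E_s\xi.$$

For $\xi\in C$, we also have $E_{s-1}\xi\ge E_6\xi\ge0$, so this vector lies in $K_{u_{s-1}}$. Conversely, by (6), every element of $K_{u_{s-1}}$ has the form $E_{s-1}\xi=\lambda r_s+E_s\xi'$ with $\xi'\in C$. Linear independence gives $\xi=\xi'$. ∎

**Step 3: Machine Simulation.** We encode integers on a parabola, so that convex combinations cannot imitate them. Monniaux [2019] uses a related encoding for polyhedral invariants. Put

$$\mu(n)=(1,\ n^2-n,\ n^2+n),$$

which is non-negative for integer $n$. Its entries form a basis of the polynomials of degree at most two. So for rational $a\ne0$ and $b$, there is an invertible rational $M$ with $M\mu(n)=\mu(an+b)$ for all real $n$. We write $[an+b]$ for $[M]$.

Take a deterministic two-counter machine [Minsky, 1967] that starts in state $q_0$ with both counters zero, and has halting states $acc$ and $rej$. Encode the counters as $n=2^{c_1}3^{c_2}$. In a non-halting state $q$, the step depends only on the $\ell\in\{0,\dots,5\}$ with $6\mid n+\ell$. It enters a state $q_\ell'$ and multiplies $n$ by some $a_{q,\ell}\in\{1,2,3,\frac12,\frac13\}$. Define vertices

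$$\begin{aligned}
nat&=\langle\mathbb R_+E\mu(0)\rangle\vee[n-1]\,nat,\\
v_q&=\bigvee_{\ell=0}^5\Big(nat\wedge[(n+\ell)/6]\,nat\wedge[a_{q,\ell}\,n]\,v_{q_\ell'}\Big),\\
v_{acc}&=\langle E\mathbb R^3_+\rangle,\qquad v_{rej}=\langle\{0\}\rangle.
\end{aligned}$$

By (6) and Lemma 11, every expression $v$ displayed here has $K_v=EC_v$ for a unique cone $C_v\subseteq\mathbb R^3_+$. These cones obey (6), and $C_{[M]v}=\{\xi\ge0:M\xi\in C_v\}$.

**Lemma 12.** *If the machine moves from $(q,n)$ to $(q',n')$, then $\mu(n)\in C_{v_q}$ iff $\mu(n')\in C_{v_{q'}}$.*

*Proof.* Regard $\xi\in\mathbb R^3$ as the linear functional on polynomials of degree at most two whose values on $1$, $X^2-X$ and $X^2+X$ are its entries. Then $\mu(y)$ is evaluation at $y$. Let $f_j=(X-j)(X-j-1)$.

We first show that $\xi(f_j)\ge0$ for all $\xi\in C_{nat}$ and $j\in\mathbb N$. For $j=0$, this follows from $\xi\ge0$. For $j>0$, write $\xi=\lambda\mu(0)+\xi'$ with $\lambda\ge0$ and $M\xi'\in C_{nat}$, where $M$ is the matrix of $n\mapsto n-1$. By induction,

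$$\xi(f_j)=\lambda j(j+1)+(M\xi')(f_{j-1})\ge0.$$

It follows that, for real $y\ge0$, we have $\mu(y)\in C_{nat}$ iff $y$ is an integer. Integers are included by induction, and other values are excluded by $f_{\lfloor y\rfloor}(y)<0$.

**($\Leftarrow$)** The vector $\mu(n)$ lies in the cone of the disjunct with $6\mid n+\ell$.

**($\Rightarrow$)** Write $\mu(n)=\sum_\ell\xi^\ell$, with $\xi^\ell$ in the cone of the $\ell$-th disjunct, and hence in $C_{nat}$. Every $\xi^\ell$ is non-negative on $f_{n-1}$ and $f_n$, and their sum vanishes on both. So every $\xi^\ell$ vanishes on both.

These two polynomials are linearly independent, so each $\xi^\ell$ is a non-negative multiple of $\mu(n)$. Thus $\mu(n)$ itself lies in the cone of some disjunct. Its second conjunct forces $6\mid n+\ell$, and its third gives $\mu(n')\in C_{v_{q'}}$. ∎

*Proof of Theorem 4(b).* Start the game at $v=\langle\mathbb R_+E\mu(1)\rangle\wedge v_{q_0}$. Only finitely many kinds of gadget occur, and they depend only on $k$ and $t$. So the game is computable from the machine. The vector $E\mu(1)=(5,5,5,5)$ spans the ray of $p^*$.

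If the machine accepts, Lemma 12 for the cones of $(B_u)$ gives $p^*\in B_v$. A token strategy then guarantees $p^*$, whose coordinates add up to $t$.

If the machine rejects, Lemma 12 for the cones of $(A_u)$ gives $A_v\cap\Pi=\emptyset$. Since $A_v$ is compact, the value is less than $t$.

No decidable set contains all accepting machines and no rejecting one. So the problem is undecidable. ∎

We note that the same instances show undecidability of whether the value is at least $t$, and of whether $p^*$ can be guaranteed. The latter is a special case of the achievability problem discussed by Ashok et al. [2020].

## 7 Conclusions

We have shown that randomised guarantees against an environment that sees past moves obey exactly the inequalities that govern weighted sums of projections. This characterises the rational optimal vectors and the rational guarantee polytopes for any number of objectives. For unit weights, it also determines the rational values and places the boundary of decidability at $t(k-t)=k$.

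We have not determined which irrational values occur, or where the boundary lies for fixed unequal weights. Environments that must fix their inputs before the play are also outside the scope of these results.
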